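\documentclass[12pt, reqno]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin = 1in]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\normalsize\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\newcommand{\E}{\text{E}}
\newcommand{\Pro}{\text{P}}
\newcommand{\V}{\text{Var}}
\newcommand{\dI}{\Delta_{\text{ITT}}}
\newcommand{\dIhat}{\widehat{\Delta}_{\text{ITT}}}
\newcommand{\dL}{\Delta_{\gamma; h}(a)}
\newcommand{\dLhat}{\widehat{\Delta}_{\gamma; h}(a)}
\newcommand{\sI}{\sigma_{\text{ITT}}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\chat}{\widehat{c}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of asymptotic normality for local average treatment effects in studies of engagement}}

\vspace{2ex}
Claude. Autonomous unpublished manuscript
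\end{center}

\noindent \textbf{Abstract}: In a trial of a mobile health intervention, the treatment effect at a given level of engagement can be estimated by rescaling an estimate of the intention-to-treat (ITT) effect. The main theorem of Spieker, Greevy, Nelson, and Mayberry asserts that the rescaled estimator is asymptotically normal, with positive variance, whenever the ITT estimator is. We show that this is false if read literally, and give a short proof of the corrected statement. Our proof consists of a classical identity for ratios and one application of the scalar central limit theorem. It needs no preliminary lemma, delta method, or covariance calculation. It gives a condition on an arbitrary ITT estimator that is necessary and sufficient for the conclusion, and it establishes a normal limit for every asymptotically linear estimator, including the difference in means and the covariate-adjusted least squares estimator. It also supplies a term missing from the original variance formula.

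\section{Introduction}

Participants in a text message intervention may benefit from messages that they never answer. An instrumental variable analysis of their engagement therefore cannot rely on the exclusion restriction. Motivated by the REACH trial in Type 2 diabetes, Spieker et al.\ \cite{Spieker} replace that restriction with a sensitivity parameter and estimate local average treatment effects by multiplying an intention-to-treat (ITT) estimate by an estimated scale factor. Their Theorem 1 states that the product has a nondegenerate normal limit at rate $\sqrt{N}$, provided that the ITT estimator is $\sqrt{N}$-consistent and asymptotically normal. (Throughout, we refer to the arXiv text of August 2020.)

The original argument obtains a normal limit for the scale factor by the delta method, expands the product, and adds the two limits on the grounds that they are uncorrelated. The last step requires joint normality, which the hypothesis does not provide, and the two limits are in general correlated. In fact the literal statement has counterexamples, so no proof of it is possible.

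We avoid finding two limits in the first place. The estimation error is exactly a consistent multiplier times a single linear contrast, and only that contrast needs a limit theorem. This device is due to others: it is Fieller's treatment of ratios \cite{Fieller}, and is standard for the Wald estimator \cite{Ding, Ren}. Here it yields a proof of a few lines, together with an exact description of when the original conclusion holds.

Section 2 sets out notation and assumptions. Section 3 contains the theorem, its proof, and two corollaries. Section 4 shows by example why the original statement must be amended. Section 5 considers the consequences for REACH, and Section 6 compares the argument with earlier work.

\section{Definitions and assumptions}

This section recalls the target and estimator of Spieker et al.\ and lists the conditions we use.

\subsection{Notation}

For each of $N$ subjects we observe a randomized assignment $Z \in \{0, 1\}$, an engagement level $A \in [0, 1]$, an outcome $Y$, and possibly a vector $L$ of baseline covariates. Put $\pi = \Pro(Z = 1)$ and $\dI = \E[Y|Z = 1] - \E[Y|Z = 0]$. For any variable $V$, let $\overline{V}$ be its mean in the whole sample and $\overline{V}_z$ its mean in arm $z$.

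\subsection{Local average treatment effects}

The analyst chooses $\gamma \in [0, 1]$ and a nondecreasing function $h$ on $[0, 1]$ with $h(0) = 0$ and $h(1) = 1$. Write
\[
g(a) = \gamma + (1 - \gamma)h(a), \qquad m = \E[g(A)|Z = 1], \qquad \mh = \overline{g(A)}_1, \qquad \lambda = \dI/m.
\]
Fix $a \in [0, 1]$, and set $c = g(a)/m$ and $\chat = g(a)/\mh$. The target and its estimator are
\[
\dL = c\,\dI = \lambda g(a), \qquad \dLhat = \chat\,\dIhat,
\]
where $\dIhat$ is any estimator of $\dI$.

The causal meaning of the target is as follows. Let $\Delta(a) = \E[Y^{z = 1} - Y^{z = 0}|A^{z = 1} = a]$, with superscripts marking potential values. If $\gamma$ and $h$ are correct, so that $\Delta(\cdot) = \Delta(1)g(\cdot)$, then averaging over $A^{z = 1}$ gives $\dI = \Delta(1)m$, and hence $\Delta(a) = \dL$. Our results do not require $\gamma$ and $h$ to be correct.

\subsection{Assumptions}

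\begin{enumerate}
\item Sampling: the subjects are independent and identically distributed, and $0 < \pi < 1$.
\item Relevance: $m > 0$.
\item Nontriviality: $g(a) > 0$.
\end{enumerate}

The last two are automatic when $\gamma > 0$. Without Assumption 2 the target is undefined, and without Assumption 3 the target and estimator are both zero. We ignore events whose probability tends to zero, such as an empty arm or $\mh = 0$; estimators may be defined arbitrarily there.

As usual, $\dIhat$ is \textit{asymptotically linear} with influence function $\psi$ if
\[
\sqrt{N}(\dIhat - \dI) = \sqrt{N}\,\overline{\psi} + o_p(1),
\]
where $\psi$ is a function of one subject's data with mean zero and finite variance.

\section{Estimation and inference}

Define
\[
R_N = \sqrt{N}(\dIhat - \lambda\mh), \qquad S = Z\{g(A) - m\}/\pi.
\]
The variable $S$ is bounded and has mean zero.

\begin{theorem}
Suppose Assumptions 1--3 hold.
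\begin{enumerate}
\item[(i)] For any estimator $\dIhat$ and any $\omega \geq 0$,
\begin{equation}\label{limit}
\sqrt{N}(\dLhat - \dL) \longrightarrow_d \mathcal{N}(0, c^2\omega^2)
\end{equation}
if and only if $R_N \longrightarrow_d \mathcal{N}(0, \omega^2)$.
\item[(ii)] If $\dIhat$ is asymptotically linear with influence function $\psi$, then \eqref{limit} holds with $\omega^2 = \E[(\psi - \lambda S)^2]$. In particular, the limiting variance is positive whenever $\E[\psi^2|Z = 0] > 0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\dL = \lambda g(a) = \chat\,\lambda\mh$, the definitions give two exact identities:
\begin{equation}\label{exact}
\sqrt{N}(\dLhat - \dL) = \chat\,R_N, \qquad \mh - m = (\pi/\overline{Z})\,\overline{S}.
\end{equation}
By the law of large numbers, $\pi/\overline{Z} \to_p 1$ and $\overline{S} \to_p 0$, so $\chat \to_p c > 0$. Slutsky's theorem gives both directions of (i).

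For (ii), use $\dI = \lambda m$ and the fact that $\sqrt{N}\,\overline{S}$ has mean zero and a fixed finite variance:
\[
R_N = \sqrt{N}(\dIhat - \dI) - \lambda(\pi/\overline{Z})\sqrt{N}\,\overline{S} = \sqrt{N}\;\overline{(\psi - \lambda S)} + o_p(1).
\]
The central limit theorem and (i) give \eqref{limit}. Finally, $S = 0$ in the control arm, so $\omega^2 \geq (1 - \pi)\E[\psi^2|Z = 0]$.
\end{proof}

Part (i) also covers the reading of the hypothesis that the original proof tacitly adopts, namely joint normality, with no need for an influence function.

\begin{corollary}
Under Assumptions 1--3, suppose that $\sqrt{N}(\dIhat - \dI,\, \mh - m)$ has a centered bivariate normal limit with variances $\sI^2$ and $\sigma_m^2$ and covariance $\rho$. Then \eqref{limit} holds with
\begin{equation}\label{variance}
\omega^2 = \sI^2 + \lambda^2\sigma_m^2 - 2\lambda\rho.
\end{equation}
\end{corollary}

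\begin{proof}
$R_N$ is the first coordinate minus $\lambda$ times the second.
\end{proof}

Because $\chat - c = -(\chat/m)(\mh - m)$, it makes no difference whether joint normality is assumed with $\mh$ or with $\chat$, whose asymptotic variance is $\sigma_c^2 = c^2\sigma_m^2/m^2$. The variance given by Spieker et al.\ is
\begin{equation}\label{original}
c^2\sI^2 + \dI^2\sigma_c^2 = c^2(\sI^2 + \lambda^2\sigma_m^2).
\end{equation}
Thus, under their premise $\rho = 0$, we recover their formula, which is positive if $\sI > 0$. In general the formula is correct exactly when $\lambda\rho = 0$. For an asymptotically linear estimator, expanding the square in Theorem 1(ii) gives \eqref{variance} with $\sigma_m^2 = \E[S^2]$ and $\rho = \E[\psi S]$.

Spieker et al.\ assume the limiting behavior of $\dIhat$ as a hypothesis. For completeness we verify our hypothesis for unadjusted and linearly adjusted estimation, using a standard expansion (see, e.g., Tsiatis et al.\ \cite{Tsiatis}). The regression model may be misspecified, and $L$ may include fixed transformations of the covariates. Omitting $L$ gives the difference in means.

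\begin{corollary}
Under Assumptions 1--3, suppose that $\E[Y^2] < \infty$ and that $L$ is independent of $Z$ with a finite, nonsingular covariance matrix. Let $\dIhat$ be the coefficient of $Z$ in the least squares regression of $Y$ on $(1, Z, L)$. Let $\theta$ be the population coefficient of $L$, and put $X = Y - \theta^\top L$. Then \eqref{limit} holds with
\[
\omega^2 = \frac{\V(X - \lambda g(A)|Z = 1)}{\pi} + \frac{\V(X|Z = 0)}{1 - \pi}.
\]
\end{corollary}

\begin{proof}
For square-integrable $V$, put $D(V) = \overline{V}_1 - \overline{V}_0$. The second identity in \eqref{exact}, written for $V$ in each arm, shows that $D(V)$ is an asymptotically linear estimator of $\E[V|Z = 1] - \E[V|Z = 0]$ with influence function
\[
\psi_V = \left(\frac{Z}{\pi} - \frac{1 - Z}{1 - \pi}\right)(V - \E[V|Z]).
\]
By independence of $L$ and $Z$, the quantity estimated is zero for $V = L$ and $\dI$ for $V = X$. The least squares residuals sum to zero within each arm, so
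\[
\dIhat = D(X) - (\widehat{\theta} - \theta)^\top D(L),
\]
where $\widehat{\theta}$ is the fitted coefficient of $L$. The second moment matrix of $(1, Z, L)$ is nonsingular, so $\widehat{\theta} \to_p \theta$ by the law of large numbers, and the last term is $o_p(N^{-1/2})$. Apply Theorem 1(ii) with $\psi = \psi_X$ and evaluate $\E[(\psi_X - \lambda S)^2]$ by conditioning on $Z$.
\end{proof}

\section{Counterexamples}

A single trial shows that the original variance formula, the claim of positive variance, and the sufficiency of marginal normality can each fail. Let $Z \sim \text{Bernoulli}(1/2)$, $A^{z = 1} \sim \text{Uniform}(0, 1)$, and $\varepsilon \sim \mathcal{N}(0, 1)$ be independent, with $A^{z = 0} = 0$. Take $\gamma = 1/2$ and $h(a) = a$, and for a constant $\sigma \geq 0$ let
\[
Y^{z = 0} = \sigma\varepsilon, \qquad Y^{z = 1} = g(A^{z = 1}) + \sigma\varepsilon.
\]
Then $\Delta(a) = g(a) = (1 + a)/2$. All seven causal assumptions of Spieker et al.\ hold, and $\gamma$ and $h$ are correct. We have $\dI = m = 3/4$, $\lambda = 1$, and $\E[S^2] = 1/24$. Let $D = \overline{Y}_1 - \overline{Y}_0$, and define a second ITT estimator by
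\[
\widetilde{D} =
\begin{cases}
3/2 - D & \text{if $N$ is odd and } |D - 3/4| \leq N^{-1/4},\\
D & \text{otherwise.}
\end{cases}
\]
This adapts Hodges' construction \cite[Chapter 8]{vdV}, with a reflection in place of shrinkage.

\begin{proposition}
\leavevmode
\begin{enumerate}
\item[(i)] In this trial, the choice $\dIhat = D$ gives $\dLhat$ the limiting variance $4c^2\sigma^2$, whereas \eqref{original} equals $c^2(4\sigma^2 + 1/12)$. When $\sigma = 0$ the limiting variance is zero, although $\sI^2 > 0$.
\item[(ii)] Under every distribution satisfying Assumption 1 and $\E[Y^2] < \infty$, the sequences $\sqrt{N}(\widetilde{D} - \dI)$ and $\sqrt{N}(D - \dI)$ have the same centered normal limit. Yet in this trial, with $\dIhat = \widetilde{D}$ and any $\sigma \geq 0$, the sequence $\sqrt{N}(\dLhat - \dL)$ has no limiting distribution.
\end{enumerate}
\end{proposition}

\begin{proof}
The influence function of $D$ is $\psi_Y = S + \sigma\eta$, where $\eta = 2(2Z - 1)\varepsilon$ satisfies $\E[\eta^2] = 4$ and $\E[S\eta] = 0$. Hence $\sI^2 = 4\sigma^2 + 1/24$ and $\omega^2 = \E[(\psi_Y - S)^2] = 4\sigma^2$, which proves (i).

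For (ii), recall that $D - \dI = O_p(N^{-1/2})$. If $\dI \neq 3/4$, then $\widetilde{D} = D$ with probability tending to one. If $\dI = 3/4$, then $\widetilde{D} - \dI = (-1)^N(D - \dI)$ with probability tending to one. A centered normal law is symmetric, so the limit is unchanged in both cases. Our trial is of the second kind, so the proof of Theorem 1 applies with $\psi_Y$ along even $N$ and with $-\psi_Y$ along odd $N$. The two subsequences have normal limits with variances $4c^2\sigma^2$ and $c^2\E[(2S + \sigma\eta)^2] = c^2(4\sigma^2 + 1/6)$, which differ.
\end{proof}

Formula \eqref{original} can also be too small. Subtracting $k\{g(A^{z = 1}) - m\}$ from both potential outcomes introduces confounding and leaves $\Delta(a)$ unchanged. For the difference in means it gives $\rho = (1 - k)/24$, so by \eqref{variance} the variance is understated whenever $k > 1$.

\section{Application to REACH}

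The confidence intervals reported for REACH in \cite{Spieker} are bootstrap quantile intervals and do not use \eqref{original}. The published summaries also suggest that the missing term is modest in that trial. Put $r = |\lambda|\sigma_m/\sI$, which is largest at $\gamma = 0$. By the Cauchy--Schwarz inequality, the ratio of the correct variance to \eqref{original} differs from one by at most $2r/(1 + r^2)$.

The reported ITT estimate is $-0.761$, and its interval corresponds to a standard error near $0.27$. Engagement had mean $0.814$ and standard deviation $0.231$ among $109$ subjects. With $h(a) = a$ and $\gamma = 0$, these figures give
\[
r \approx \frac{0.761}{0.814} \times \frac{0.231/\sqrt{109}}{0.27} \approx 0.077.
\]
On this rough plug-in calculation, the correction would change a large-sample standard error by at most about 8\%.

\section{Discussion}

We have proved asymptotic normality of the engagement-specific estimator by reducing its error to one sample mean. Compared with the proof in \cite{Spieker}, this removes the lemma on the scale factor, the delta method behind that lemma, the expansion of the product, and the step combining two limits. Dependence between outcome and engagement needs no separate treatment, because it is already contained in the variance of $\psi - \lambda S$. Our hypotheses differ from the original wording, as Proposition 1 shows they must. Since Theorem 1(i) is an equivalence, it excludes no estimator for which the original conclusion is true.

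The closest earlier arguments concern noncompliance under the exclusion restriction. Ding \cite[Chapter 21]{Ding} and Ren \cite[Section 3]{Ren} analyze the Wald estimator through the difference in means of an adjusted outcome, and Ren also treats covariate-adjusted versions. Kang et al.\ \cite{Kang} build confidence sets from the same contrast and record the delta method variance with its covariance term. When $\dIhat$ is the difference in means, $\dLhat$ is $g(a)$ times the Wald estimator for the constructed exposure $Zg(A)$. In that special case our proof reduces to the familiar one, and we do not claim to have shortened it. What we add is that this argument handles the theorem of Spieker et al.\ for all $\gamma$ and $h$ and for general ITT estimators, along with the corrected statement and the counterexamples. Their framework has since been developed further by Joseph \cite{Joseph}; we have not checked whether that dissertation or the journal version of \cite{Spieker} revises the variance formula.

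\end{document}
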